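# ε-Essential Parts of Boolean Matrices: Structure, Stability, and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\varepsilon$-essential part of a Boolean matrix $I$ is a minimal set of its 1s whose coverage by formal concepts forces an error of at most $\varepsilon$. Belohlavek and Trnecka proved that a clarified matrix has exactly one $0$-essential part, $\mathcal E(I)$, and left the case $\varepsilon>0$ open. We extend their theorem to every $\varepsilon$. The $\varepsilon$-essential parts are the minimal transversals of an explicit family of sets of size at most $\varepsilon+(1+o(1))\varepsilon/\ln\varepsilon$, and this bound is sharp. Uniqueness turns into stability: every $\varepsilon$-essential part contains all but at most $\varepsilon$ entries of $\mathcal E(I)$ in each row and column. If $\mathcal E(I)$ has $N$ entries and $\varepsilon\le N/10$, every such part has at least $N/(1+30\varepsilon/\sqrt N)$ entries, which is optimal apart from the constant 30. For fixed $\varepsilon$ we compute an $\varepsilon$-essential part in polynomial time. Minimizing its size is NP-complete for each $\varepsilon\ge1$, and $\Sigma_2^p$-complete when $\varepsilon$ is part of the input.

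*Keywords:* Boolean matrix factorization, concept lattice, essential entry, from-below approximation

## 1. Introduction

In Boolean matrix factorization (BMF), an approximation of a matrix $I$ from below is a union of rectangles full of 1s, which may be taken to be formal concepts of $I$. Not all the 1s need attention, because covering some of them forces others to be covered. Belohlavek and Trnecka [6] asked for a small set of 1s whose coverage guarantees an error of at most $\varepsilon$. They called the minimal such sets $\varepsilon$-essential. Their main theorem answers the question for $\varepsilon=0$: a matrix without repeated rows or columns has a unique $0$-essential part $\mathcal E(I)$. They list the case $\varepsilon>0$ as a topic for further research.

In this paper we treat all $\varepsilon$. We first describe the $\varepsilon$-essential parts as the minimal sets meeting certain critical sets of entries. The size of a critical set is bounded in terms of $\varepsilon$ alone, and we find the first two terms of the best bound. For $\varepsilon=0$ the bound equals 1, which is the theorem of [6].

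Our main result is that the uniqueness of $\mathcal E(I)$ is stable. An $\varepsilon$-essential part omits at most $\varepsilon$ entries of $\mathcal E(I)$ from any row or column. If $N=|\mathcal E(I)|$ and $\varepsilon\le N/10$, the least size $\sigma_\varepsilon(I)$ of such a part satisfies

$$\frac{N}{1+30\,\varepsilon/\sqrt N}\le\sigma_\varepsilon(I)\le N .$$

A single family of matrices shows that the lower bound is optimal over this whole range, apart from the constant 30. Thus $\sqrt N$ is the threshold at which tolerating errors can begin to pay. For $\varepsilon=o(\sqrt N)$, the set $\mathcal E(I)$ is an asymptotically optimal answer to the question of [6] for every matrix. For $\varepsilon$ of order $\sqrt N$, it need not be.

We then give an algorithm for computing $\varepsilon$-essential parts, determine the complexity of finding a smallest one, and close with open problems.

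## 2. Preliminaries and Related Work

### 2.1. Notation and Basic Notions

Let $I$ be an $n\times m$ Boolean matrix with row set $X$ and column set $Y$. We identify a matrix with the set of positions $\langle i,j\rangle$ of its 1s, and call these positions its *entries*. A *rectangle* is a set of the form $C\times D$ with $C\subseteq X$ and $D\subseteq Y$. Put

$$C^\uparrow=\{j\in Y\mid C\times\{j\}\subseteq I\},\qquad D^\downarrow=\{i\in X\mid \{i\}\times D\subseteq I\},$$

and write $i^\uparrow$ and $j^\downarrow$ for $\{i\}^\uparrow$ and $\{j\}^\downarrow$.

A *(formal) concept* is a pair $\langle C,D\rangle$ with $C^\uparrow=D$ and $D^\downarrow=C$. It *covers* the entries in $C\times D$. Every rectangle contained in $I$ is covered by some concept. The set of all concepts is denoted by $\mathcal B(I)$. Each row $i$ and column $j$ give the concepts

$$\gamma(i)=\langle\{i'\mid i^\uparrow\subseteq i'^\uparrow\},\,i^\uparrow\rangle,\qquad \mu(j)=\langle j^\downarrow,\,\{j'\mid j^\downarrow\subseteq j'^\downarrow\}\rangle .$$

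Unless stated otherwise, $I$ is nonzero and *clarified*, that is, it has no two equal rows and no two equal columns. Its entries are then partially ordered by

$$\langle i,j\rangle\sqsubseteq\langle i',j'\rangle\quad\text{iff}\quad i^\uparrow\subseteq i'^\uparrow\text{ and }j^\downarrow\subseteq j'^\downarrow .$$

We have $f\sqsubseteq g$ if and only if every concept covering $f$ covers $g$ [6, (8)]. The minimal entries are called *essential*. They form the set $\mathcal E(I)$, and we put $N=|\mathcal E(I)|$.

The *residue* of $\mathcal F\subseteq\mathcal B(I)$ is the set of entries covered by no member of $\mathcal F$. Its size is the error $E(I,A_{\mathcal F}\circ B_{\mathcal F})$ of the factorization given by $\mathcal F$. Let $\varepsilon\ge0$ be an integer. We call $J\subseteq I$ *$\varepsilon$-sufficient* if every $\mathcal F$ covering $J$ has a residue of at most $\varepsilon$ entries. An *$\varepsilon$-essential part* is an inclusion-minimal $\varepsilon$-sufficient set. The least size of such a part is denoted by $\sigma_\varepsilon(I)$.

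### 2.2. Related Work

For concept lattices see [11], and for a recent survey of Boolean rank see [13]. The use of concepts as factors was developed in [7].

Theorem 2 of [6] states that $\mathcal E(I)$ is the only $0$-essential part of a clarified $I$. Its sufficiency was also noted by Ganter and Glodeanu [10]. Essential entries were later used iteratively [5] and carried over to ordinal data [4]. As far as we know, this later work rests on the case $\varepsilon=0$, and neither a description nor size bounds have been given for $\varepsilon>0$.

For $\varepsilon=1$, the matrices of Section 3.3 relate our problem to connected matchings in bipartite graphs, whose complexity was studied by Alon et al. [1]. Two ideas used below appear there: representing cliques by sets of matching edges, and joining two such edges in only one of the two possible ways. The sampling in Lemma 2 is of a kind familiar from radio broadcasting [3], and Theorem 4 uses the deletion method [2].

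We rely on the following two results.

- If the members of a set family have size bounded by a constant, its minimal transversals can be listed in incremental polynomial time [9].
- Consider the question whether a graph has a set of at least $k$ vertices containing no clique with $\varepsilon+1$ vertices. It is NP-complete for each fixed $\varepsilon\ge1$ [12]. It is $\Sigma_2^p$-complete when $\varepsilon$ is part of the input ([14, Theorem 6]; a full proof is in [8, Theorem 5]).

## 3. Geometry of ε-Essential Parts

### 3.1. Residues, Critical Sets, and a Description of ε-Essential Parts

We work with what a factorization leaves uncovered. For $S\subseteq I$ put

$$\operatorname{cl}(S)=\{f\in I\mid \text{every concept covering }f\text{ covers an entry of }S\}.$$

**Observation 1.**

(a) *$\operatorname{cl}(S)$ is the least residue containing $S$.*

(b) *If $Z$ is a residue and $f\sqsubseteq g\in Z$, then $f\in Z$.*

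(c) *$\{f\}$ is a residue if and only if $f\in\mathcal E(I)$.*

(d) *$J$ is $\varepsilon$-sufficient if and only if every residue disjoint from $J$ has at most $\varepsilon$ entries.*

(e) *Some $\varepsilon$-sufficient set of size $\sigma_\varepsilon(I)$ is contained in $\mathcal E(I)$.*

*Proof.* The set $\operatorname{cl}(S)$ is the residue of the family of all concepts covering no entry of $S$. Every $\mathcal F$ whose residue contains $S$ is a subfamily of it. This proves (a). Since $\operatorname{cl}(\{g\})=\{f\mid f\sqsubseteq g\}$, we get (b) and (c). Part (d) restates the definition. For (e), replace each entry of a smallest $\varepsilon$-sufficient set by an essential entry below it. Any $\mathcal F$ covering the new set covers the old one. ∎

Call $Z$ *$\varepsilon$-critical* if it is minimal among the residues with more than $\varepsilon$ entries. Adding one concept can remove many entries from a residue, so it is not evident that critical sets are small. Their size turns out to be governed by the divisor summatory function

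$$\varphi(s)=\sum_{l=1}^{s}\lfloor s/l\rfloor=s\ln s+O(s),\qquad\varphi(0)=0 .$$

**Theorem 1.** *Let $\varepsilon,s\ge 0$ be integers.*

(a) *The $\varepsilon$-essential parts of $I$ are the minimal sets of entries that meet every $\varepsilon$-critical set.*

(b) *A set $Z\subseteq I$ is $\varepsilon$-critical if and only if $|Z|>\varepsilon$ and $Z=\operatorname{cl}(S)$ for every $S\subseteq Z$ with $|S|=\varepsilon+1$.*

(c) *If an $\varepsilon$-critical set has $\varepsilon+1+s$ entries, then $\varphi(s)\le\varepsilon$.*

(d) *If $\varphi(s)+s\le\varepsilon$, then some clarified matrix has an $\varepsilon$-critical set with $\varepsilon+1+s$ entries.*

*Hence the largest possible size of an $\varepsilon$-critical set is $\varepsilon+(1+o(1))\varepsilon/\ln\varepsilon$ as $\varepsilon\to\infty$.*

*Proof.* (a) Every residue with more than $\varepsilon$ entries contains a critical set. Apply Observation 1(d).

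(b) If $Z$ is critical, then $\operatorname{cl}(S)$ is a residue inside $Z$ with more than $\varepsilon$ entries, so it equals $Z$. Conversely, the stated condition makes $Z$ a residue. Any residue $Z'\subseteq Z$ with more than $\varepsilon$ entries contains one of the sets $S$, and hence contains $\operatorname{cl}(S)=Z$.

(c) Let $Z$ be critical and put $t=s+1=|Z|-\varepsilon$. Suppose a concept covers an entry of $Z$. Adding it to a family with residue $Z$ gives a smaller residue, which has at most $\varepsilon$ entries. Therefore

$$\text{a concept that covers an entry of }Z\text{ covers at least }t\text{ of them.}\tag{1}$$

List the rows meeting $Z$ as $i_1,\dots,i_p$ with $|i_1^\uparrow|\ge\dots\ge|i_p^\uparrow|$. Let $d_l$ be the number of entries of $Z$ in row $i_l$.

Suppose $\gamma(i_l)$ covers $\langle i_h,j\rangle\in Z$. Then $i_l^\uparrow\subseteq i_h^\uparrow$, and so $h\le l$ because $I$ is clarified. Moreover, $\langle i_l,j\rangle$ is an entry below $\langle i_h,j\rangle$, so it belongs to $Z$ by Observation 1(b). Thus $\gamma(i_l)$ covers at most $l\,d_l$ entries of $Z$. It covers at least one, so (1) gives

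$$d_l\ge\lceil t/l\rceil=1+\lfloor s/l\rfloor .$$

The same argument for columns, with $l=1$, gives a column containing at least $t$ entries of $Z$. Hence $p\ge t$, and

$$\varepsilon+t=|Z|\ge\sum_{l=1}^{t}\bigl(1+\lfloor s/l\rfloor\bigr)=t+\varphi(s).$$

(d) Put $t=s+1$. The Ferrers diagram $\{(k,l)\in\{1,\dots,t\}^2\mid (k-1)(l-1)\le s\}$ has $2s+1+\varphi(s)\le\varepsilon+t$ cells. Lengthen its first row to obtain a diagram $\Lambda$ with exactly $\varepsilon+t$ cells. Let $\lambda_1\ge\dots\ge\lambda_t$ be its row lengths and $\lambda'_1\ge\dots\ge\lambda'_q$ its column lengths.

For $k\le t$, both $(k,\lceil t/k\rceil)$ and $(\lceil t/k\rceil,k)$ lie in $\Lambda$. It follows that $k\lambda_k\ge t$ and $l\lambda'_l\ge t$ for all $k\le t$ and $l\le q$, the case $l>t$ being trivial.

Take rows $r_k,r'_k,b_l$ and columns $c_l,c'_l,a_k$, for $1\le k\le t$ and $1\le l\le q$, with

$$r_k^\uparrow=\{c_1,\dots,c_{\lambda_k},a_k,\dots,a_t\},\qquad (r'_k)^\uparrow=\{a_k\},\qquad b_l^\uparrow=\{c_1,\dots,c_l,c'_l\}.$$

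The columns then have the symmetric form

$$c_l^\downarrow=\{r_1,\dots,r_{\lambda'_l},b_l,\dots,b_q\},\qquad (c'_l)^\downarrow=\{b_l\},\qquad a_k^\downarrow=\{r_1,\dots,r_k,r'_k\},$$

and the matrix is clarified. The concept $\mu(a_k)$ covers exactly the entries in column $a_k$, and $\gamma(b_l)$ covers exactly those in row $b_l$. So $Z=\{\langle r_k,c_l\rangle\mid(k,l)\in\Lambda\}$ is a residue.

Let $\langle C,D\rangle$ cover an entry of $Z$. Then $C$ contains no $r'_k$, and $D$ contains no $c'_l$. No $\langle b_l,a_k\rangle$ is an entry, so either $C$ consists only of rows $r_k$, or $D$ consists only of columns $c_l$. In the first case let $k$ be the largest index occurring in $C$. Then $D=r_k^\uparrow$ and $C\supseteq\{r_1,\dots,r_k\}$, so the concept covers at least $k\lambda_k\ge t$ entries of $Z$. The second case is symmetric.

Every residue properly contained in $Z$ therefore has at most $|Z|-t=\varepsilon$ entries. So $Z$ is critical. ∎

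**Remark 1.** For $\varepsilon=0$, part (c) forces $s=0$. By Observation 1(c), the critical sets are then the singletons $\{f\}$ with $f\in\mathcal E(I)$, and part (a) becomes Theorem 2 of [6].

For $1\le\varepsilon<|I|$, uniqueness always fails. The empty set is not $\varepsilon$-sufficient, while $I-\{f\}$ is $\varepsilon$-sufficient for every entry $f$.

**Example 1.** Write $ij$ for $\langle i,j\rangle$ and let

$$I=\begin{pmatrix}1&1&1\\0&1&1\\0&0&1\end{pmatrix}.$$

Here $\mathcal E(I)=\{11,22,33\}$. The 1-critical sets are $\{11,33\}$, $\{11,12,22\}$ and $\{22,23,33\}$. The 1-essential parts are $\{11,22\}$, $\{11,23\}$, $\{11,33\}$, $\{12,33\}$ and $\{22,33\}$. Thus a critical set may have more than $\varepsilon+1$ entries, and an $\varepsilon$-essential part need not lie inside $\mathcal E(I)$.

### 3.2. Stability of the Essential Part

We now ask how many essential entries an $\varepsilon$-sufficient set can omit. The key fact is that leaving essential entries uncovered forces nothing outside their own rows and columns.

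**Lemma 1.** *If $S\subseteq\mathcal E(I)\cap(C\times D)$, then $\operatorname{cl}(S)\subseteq C\times D$. Consequently, a rectangle disjoint from an $\varepsilon$-sufficient set contains at most $\varepsilon$ essential entries.*

*Proof.* Let $\langle i,j\rangle\in\operatorname{cl}(S)$. The concept $\gamma(i)$ covers $\langle i,j\rangle$, so it covers some $\langle i',j'\rangle\in S$. Then $\langle i,j'\rangle\in I$ and $\langle i,j'\rangle\sqsubseteq\langle i',j'\rangle$. The latter entry is minimal, so $i=i'\in C$. The same argument with $\mu(j)$ gives $j\in D$.

For the second statement, take $S=\mathcal E(I)\cap(C\times D)$ and apply Observation 1(d) to $\operatorname{cl}(S)$. ∎

The rectangle in Lemma 1 need not be contained in $I$. This allows us to choose it at random.

**Lemma 2.** *Let $J,K\subseteq X\times Y$ be disjoint, with $|J|=a$ and $|K|=k\ge1$. Suppose that each column contains at most $\Delta$ elements of $K$. Then some rectangle disjoint from $J$ contains at least $k^2/(e(\Delta a+k))$ elements of $K$.*

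*Proof.* If $a=0$, take $X\times Y$. Otherwise put $\beta=\Delta a/k$ and $p=1/(\beta+1)$. Include each row in $C$ independently with probability $p$. Let $D$ consist of the columns $j$ for which $C\times\{j\}$ is disjoint from $J$.

Let $k_j$ and $a_j$ count the elements of $K$ and of $J$ in column $j$. Since $J$ and $K$ are disjoint, the expected size of $K\cap(C\times D)$ is $\sum_j k_j\,p(1-p)^{a_j}$. The function $x\mapsto(1-p)^x$ is convex and decreasing, and $\sum_j k_ja_j/k\le\beta$. By Jensen's inequality, the expectation is at least

$$kp(1-p)^\beta=\frac{k}{\beta+1}\Bigl(1+\frac1\beta\Bigr)^{-\beta}\ge\frac{k}{e(\beta+1)}=\frac{k^2}{e(\Delta a+k)} .\qquad∎$$

**Theorem 2.** *Let $J$ be $\varepsilon$-sufficient for $I$. Put $K=\mathcal E(I)-J$, $a=|J|$ and $k=|K|$. Then*

(a) *every row and every column contains at most $\varepsilon$ entries of $K$;*

(b) *$k\le\varepsilon\sqrt{e(a+k)}$, and for $\varepsilon=1$ even $k\le\sqrt{2(a+k)}$;*

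(c) *$k^{3/2}\le4e\varepsilon a+2e\varepsilon\sqrt k$.*

*Proof.* (a) The entries of $K$ in one row, or in one column, form a rectangle disjoint from $J$. Apply Lemma 1.

In the rest of the proof we may assume $k\ge1$. Then $\varepsilon\ge1$ by (a).

(b) Lemma 2 with $\Delta=\varepsilon$, together with Lemma 1, gives

$$k^2\le e\varepsilon(\varepsilon a+k)\le e\varepsilon^2(a+k).$$

Now let $\varepsilon=1$. By (a), the entries of $K$ lie in distinct rows and distinct columns. For any two of them, $\langle i,j\rangle$ and $\langle i',j'\rangle$, Lemma 1 shows that $J$ contains $\langle i,j'\rangle$ or $\langle i',j\rangle$. Different pairs yield different entries of $J$. Hence $a\ge k(k-1)/2$, and $k^2\le2(a+k)$.

(c) Every nonempty $K'\subseteq K$ has a row or a column containing between 1 and $\sqrt k$ of its entries. Otherwise more than $\sqrt k$ columns would each contain more than $\sqrt k$ entries of $K'$.

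Starting from $K$, repeatedly remove the remaining entries of such a row or column. Put them into $K_r$ in the case of a row, and into $K_c$ in the case of a column. At the end, every row has at most $\sqrt k$ entries of $K_r$, and every column has at most $\sqrt k$ entries of $K_c$.

By symmetry assume $|K_c|\ge k/2$. The bound of Lemma 2 increases with the size of the set, so Lemmas 1 and 2 applied to $K_c$ give

$$\varepsilon\ge\frac{(k/2)^2}{e(\sqrt k\,a+k/2)} .$$

This rearranges to (c). ∎

For $\varepsilon=0$, Theorem 2 says that $\mathcal E(I)\subseteq J$, which is the uniqueness assertion of [6]. In general, any $\varepsilon$-sufficient set that is no larger than $\mathcal E(I)$ contains all but at most $\varepsilon\sqrt{2eN}$ essential entries. We can now bound the size of every $\varepsilon$-essential part from below.

**Theorem 3.** *For every $\varepsilon$,*

$$N-\varepsilon\sqrt{eN}\le\sigma_\varepsilon(I)\le N,$$

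*and $\sigma_1(I)\ge N-\sqrt{2N}$. If $\varepsilon\le N/10$, then also*

$$\sigma_\varepsilon(I)\ge\frac{N}{1+30\,\varepsilon/\sqrt N}.$$

*Proof.* By Observation 1(e), there is an $\varepsilon$-sufficient $J\subseteq\mathcal E(I)$ of size $a=\sigma_\varepsilon(I)$. In the notation of Theorem 2 we have $a+k=N$, so the first assertions follow from Theorem 2(b).

The last assertion is equivalent to $k\sqrt N\le30\varepsilon a$. If $a\ge N/10$, Theorem 2(b) gives

$$k\sqrt N\le\sqrt e\,\varepsilon N\le17\varepsilon a .$$

Otherwise $k>0.9N$, so $2e\varepsilon\le0.61k$. Theorem 2(c) then yields $0.39\,k^{3/2}\le4e\varepsilon a$, and

$$k\sqrt N\le\frac{k^{3/2}}{\sqrt{0.9}}\le\frac{4e}{0.39\sqrt{0.9}}\,\varepsilon a\le30\varepsilon a .\qquad∎$$

**Remark 2.** Theorem 3 also holds for a non-clarified $I$, with $N=|\mathcal E(I')|$, where $I'$ is obtained by merging equal rows and equal columns. Indeed, merging gives a bijection between concepts that preserves coverage. Hence the image of an $\varepsilon$-sufficient set for $I$ is $\varepsilon$-sufficient for $I'$. Also, one preimage of each entry of $\mathcal E(I')$ gives a $0$-sufficient set for $I$.

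### 3.3. Matrices with Prescribed Residues and Tightness of the Bounds

The following construction serves both for tightness and for the hardness results of Section 4. Let $(U,\preceq)$ be a nonempty finite poset and $V$ a finite set. Let $H\subseteq U\times V$ satisfy two conditions:

- every $u\in U$ occurs in some pair of $H$;
- if $u\preceq w$ and $\langle w,v\rangle\in H$, then $\langle u,v\rangle\in H$.

The matrix $M(H)$ has rows $u,u',v^*$ and columns $v,v',u^*$, for $u\in U$ and $v\in V$. Its rows are

$$u^\uparrow=V\cup\{w^*\mid w\preceq u\},\qquad (u')^\uparrow=\{v\in V\mid\langle u,v\rangle\notin H\}\cup\{u^*\},\qquad (v^*)^\uparrow=\{v,v'\}.$$

Put $P=\{\langle u',u^*\rangle\mid u\in U\}\cup\{\langle v^*,v'\rangle\mid v\in V\}$.

**Lemma 3.** *The matrix $M(H)$ is clarified. Its residues disjoint from $P$ are exactly the sets $H\cap(C\times D)$, where $C$ is a down-set of $U$ and $D\subseteq V$. Moreover,*

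$$\mathcal E(M(H))=P\cup\{\langle u,v\rangle\in H\mid u\text{ is minimal in }U\}.$$

*Proof.* The rows are distinct, because $\preceq$ is antisymmetric and no $(u')^\uparrow$ contains $V$. The columns are

$$v^\downarrow=U\cup\{v^*\}\cup\{u'\mid\langle u,v\rangle\notin H\},\qquad (v')^\downarrow=\{v^*\},\qquad (u^*)^\downarrow=\{w\mid w\succeq u\}\cup\{u'\},$$

and they are distinct too.

For $\langle i,j\rangle\in P$, the rectangle $j^\downarrow\times i^\uparrow$ is contained in $M(H)$. So $\langle j^\downarrow,i^\uparrow\rangle$ is the only concept covering $\langle i,j\rangle$. Call these concepts *forced*. Together they cover all of $M(H)-H$. By the second condition on $H$, they cover no entry of $H$.

Let a concept $\langle A,B\rangle$ cover $\langle u,v\rangle\in H$. If $B\subseteq V$, then $A\supseteq U$, so the concept covers $U\times\{v\}$. Otherwise $w^*\in B$ for some $w\preceq u$. Then $\langle w,v\rangle\in H$, so $w'\notin v^\downarrow$ and $A\subseteq U$. It follows that $B\supseteq V$. Since $z^\uparrow\supseteq u^\uparrow$ for $z\succeq u$, the concept covers $\{z\mid z\succeq u\}\times V$.

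Now let $\mathcal F$ cover $P$, so that it contains all forced concepts. By the preceding paragraph, the part of $H$ covered by $\mathcal F$ consists of all entries of $H$ in some set of columns and all entries of $H$ in some up-set of rows. The residue therefore has the stated form.

Conversely, $\gamma(u)$ has the row set $\{z\mid z\succeq u\}$, and $\mu(v)$ has the column set $\{v\}$. So $H\cap(C\times D)$ is the residue of the family consisting of the forced concepts, all $\gamma(u)$ with $u\in U-C$, and all $\mu(v)$ with $v\in V-D$.

It remains to find the essential entries. Each entry of $P$ is covered by only one concept, so it is essential. Any entry outside $H\cup P$ is covered by a forced concept, so it lies strictly above an entry of $P$. Finally, a singleton $\{\langle u,v\rangle\}\subseteq H$ has the form $H\cap(C\times D)$ with $C$ a down-set if and only if $u$ is minimal. Observation 1(c) completes the proof. ∎

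**Theorem 4.**

(a) *Let $c=2^{-14}$. For every $q\ge1$ there is a clarified $3q\times3q$ matrix $I$ with $N=q^2+2q$ such that*

$$\sigma_\varepsilon(I)\le\frac{N}{1+c\,\varepsilon/\sqrt N}\qquad\text{for all }\varepsilon\le N/10 .$$

(b) *For every fixed $\varepsilon\ge1$ there are clarified matrices with $N\to\infty$ and*

$$\sigma_\varepsilon(I)\le N-(\sqrt2-o(1))\,\varepsilon\sqrt N .$$

*Proof.* In both parts $I=M(H)$ and $\preceq$ is equality. Thus $\mathcal E(I)=P\cup H$.

(a) Let $|U|=|V|=q$ and $H=U\times V$. The case $\varepsilon=0$ is trivial, so let $\varepsilon\ge1$. Call $K\subseteq H$ *$\varepsilon$-thin* if it contains no rectangle with more than $\varepsilon$ entries. By Lemma 3, $\mathcal E(I)-K$ is then $\varepsilon$-sufficient. We construct thin sets in two ways.

*First construction, for $\varepsilon\le q$.* Select each entry of $H$ independently with probability $p=\varepsilon/(256q)$. Let $x\le y$ and $xy>\varepsilon$. The expected number of fully selected $x\times y$ rectangles is at most

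$$q^x\Bigl(\frac{eq}{y}\Bigr)^yp^{xy}=q\Bigl(\frac{eqp}{y}\Bigr)^y\bigl(qp^y\bigr)^{x-1}.$$

Since $qp<xy/256$ and $p\le1/256$, we have

$$\frac{eqp}{y}\le\frac{ex}{256}\le\frac{e^x}{256},\qquad qp^y\le\frac{y^2}{256^y}\le\Bigl(\frac e{256}\Bigr)^y .$$

The expectation is therefore at most $q\theta^{xy}$, where $\theta=e^2/256$. By symmetry, this bound also holds for $x>y$.

At most $z$ pairs $(x,y)$ satisfy $xy=z$. So the expected number of fully selected rectangles with more than $\varepsilon$ entries is at most

$$q\sum_{z\ge2}z\theta^z=q\,\frac{\theta^2(2-\theta)}{(1-\theta)^2}<\frac q{512}.$$

Delete one entry from each such rectangle. This shows that there is an $\varepsilon$-thin set with at least $\varepsilon q/256-q/512\ge\varepsilon q/512$ entries.

*Second construction.* Draw $t=\lceil q^3\ln4/\varepsilon\rceil$ entries of $H$ uniformly and independently. A given rectangle with more than $\varepsilon$ entries is missed with probability less than $\exp(-t\varepsilon/q^2)\le4^{-q}$. There are at most $4^q$ rectangles in $H$, so some draw misses none of the large ones. Its complement in $H$ is $\varepsilon$-thin. Hence $\sigma_\varepsilon(I)\le2q+t$.

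We combine the two constructions using $q\le\sqrt N\le\sqrt3\,q$. If $\varepsilon\le6\sqrt N$, apply the first one with $\min(\varepsilon,q)\ge\varepsilon/12$ in place of $\varepsilon$. It gives

$$\sigma_\varepsilon(I)\le N-\frac{\varepsilon q}{12\cdot512}\le N-c\,\varepsilon\sqrt N\le\frac N{1+c\,\varepsilon/\sqrt N}.$$

If $6\sqrt N<\varepsilon\le N/10$, then $q\le0.3\,q^3/\varepsilon$, and the second construction gives

$$\sigma_\varepsilon(I)\le3q+\frac{q^3\ln4}{\varepsilon}\le\frac{3N^{3/2}}{\varepsilon}\le\frac N{1+\varepsilon/(6\sqrt N)}.$$

(b) The grid $\{1,\dots,\varepsilon\}^\varepsilon$ has $w=\varepsilon^\varepsilon$ points and $w$ axis-parallel lines. Each point lies on $\varepsilon$ lines, each line contains $\varepsilon$ points, and two distinct points share at most one line.

Let $U$ consist of the pairs $(x,\pi)$ and $V$ of the pairs $(y,\ell)$, where $x,y\in\{1,\dots,h\}$, $\pi$ is a point and $\ell$ is a line. Put

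$$H=\{\langle(x,\pi),(y,\ell)\rangle\mid x\le y\},\qquad K=\{\langle(x,\pi),(x,\ell)\rangle\mid\pi\in\ell\}.$$

By Lemma 3, a residue disjoint from $\mathcal E(I)-K$ has the form $Z=H\cap(C\times D)$ and is contained in $K$. Suppose $Z$ had entries with indices $x<y$. The row of the first and the column of the second would then give an entry of $Z$ in $H-K$, which is impossible.

So all entries of $Z$ have the same index, and $Z$ is a rectangle of incident points and lines. Such a rectangle has at most one point or at most one line, so $|Z|\le\varepsilon$. Thus $\mathcal E(I)-K$ is $\varepsilon$-sufficient. Since $|K|=\varepsilon wh$ and $N=w^2h(h+1)/2+2wh$, the claim follows as $h\to\infty$. ∎

## 4. Computing ε-Essential Parts

The definition of $\operatorname{cl}$ refers to all concepts, of which there may be exponentially many. The next lemma replaces them by small rectangles.

**Lemma 4.** *Let $S\subseteq I$ and $\langle i,j\rangle\in I$. Then $\langle i,j\rangle\notin\operatorname{cl}(S)$ if and only if there are $C\ni i$ and $D\ni j$ such that*

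$$C\times D\subseteq I,\qquad|C|+|D|\le|S|+2,\qquad(D^\downarrow\times C^\uparrow)\cap S=\emptyset .$$

*Proof.* Given such $C$ and $D$, take a concept $\langle A,B\rangle$ covering $C\times D$. Then $A\subseteq D^\downarrow$ and $B\subseteq C^\uparrow$, so it covers $\langle i,j\rangle$ and no entry of $S$.

Conversely, let $\langle A,B\rangle$ cover $\langle i,j\rangle$ and no entry of $S$. Start with $C=\{i\}$ and $D=\{j\}$, and consider each $\langle x,y\rangle\in S$. If $x\notin A=B^\downarrow$, add to $D$ a column of $B$ in which row $x$ has a 0. Otherwise $y\notin B=A^\uparrow$, and we add to $C$ a row of $A$ with a 0 in column $y$. The resulting sets have all three properties. ∎

**Algorithm 1.** *Input:* a clarified $I$ and $\varepsilon\ge0$. *Output:* an $\varepsilon$-essential part $J$.

1. Using Lemma 4, compute $\operatorname{cl}(S)$ for every $S\subseteq I$ with $|S|=\varepsilon+1$.
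2. Let $\mathcal Z$ consist of the inclusion-minimal sets among these.
3. Set $J\leftarrow\mathcal E(I)$.
4. For each $f\in\mathcal E(I)$ in turn, remove $f$ from $J$ if $J-\{f\}$ meets every member of $\mathcal Z$.
5. Return $J$.

**Theorem 5.** *Algorithm 1 returns an $\varepsilon$-essential part in time $(n+m)^{O(\varepsilon+1)}$. If $\varepsilon\le N/10$, its size is at most $(1+30\varepsilon/\sqrt N)\,\sigma_\varepsilon(I)$. For fixed $\varepsilon$, all $\varepsilon$-essential parts can be listed in incremental polynomial time.*

*Proof.* Every set computed in step 1 contains a critical set. By Theorem 1(b), every critical set is among those computed. So $\mathcal Z$ is the family of $\varepsilon$-critical sets.

By Observation 1(b), $\mathcal E(I)$ meets every member of $\mathcal Z$. Step 4 reduces it to a minimal set with this property, which is $\varepsilon$-essential by Theorem 1(a). The size bound follows from $|J|\le N$ and Theorem 3.

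There are at most $(nm)^{\varepsilon+1}$ sets $S$. For each of them and each entry, Lemma 4 requires checking at most $(n+m+1)^{\varepsilon+1}$ pairs $C,D$. This gives the running time.

Finally, Theorem 1(c) bounds the size of the members of $\mathcal Z$ in terms of $\varepsilon$ alone, so the result of [9] applies. ∎

For $\varepsilon=0$, a smallest part is $\mathcal E(I)$ and is found in polynomial time. Unless $\mathrm P=\mathrm{NP}$, this is the only value of $\varepsilon$ for which exact minimization is tractable.

**Theorem 6.** *For clarified matrices, the following hold.*

(a) *Deciding whether $\sigma_\varepsilon(I)\le b$, given $I$ and $b$, is NP-complete for every fixed $\varepsilon\ge1$.*

(b) *The same problem is $\Sigma_2^p$-complete when $\varepsilon$ is part of the input.*

(c) *Deciding whether $J$ is $\varepsilon$-sufficient, given $I$, $J$ and $\varepsilon$, is coNP-complete.*

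*Proof.* If $J$ is not $\varepsilon$-sufficient, this is witnessed by a family of at most $|J|$ concepts. This gives membership in (b) and (c). Membership in (a) follows because the critical sets can be computed in polynomial time.

For hardness we reduce from the graph problem of Section 2.2. Let $G$ have vertex set $W$. We may assume $1\le\varepsilon\le|W|$ and $k\le|W|$. Put

$$U=W\times\{0,\dots,\varepsilon\},\qquad V=W\cup\{\star\},$$

and let $(w,r)\preceq(\bar w,\bar r)$ if and only if $w=\bar w$ and $r\le\bar r$. Let $H$ consist of

- the entries $d_w=\langle(w,0),w\rangle$ for $w\in W$;
- all entries $\langle(w,r),v\rangle$ in which $v=\star$, or $v\in W-\{w\}$ is not adjacent to $w$.

Both conditions of Section 3.3 hold. Let $I=M(H)$. By Lemma 3, $\mathcal E(I)$ consists of $P$ and the entries of $H$ in the rows $(w,0)$.

For $T\subseteq W$ put $J_T=\mathcal E(I)-\{d_w\mid w\in T\}$. We first show that

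$$J_T\text{ is }\varepsilon\text{-sufficient}\iff T\text{ contains no clique with }\varepsilon+1\text{ vertices.}\tag{2}$$

A residue $Z$ disjoint from $J_T$ has the form $H\cap(C\times D)$ with $C$ a down-set. It cannot contain $\langle(w,r),v\rangle$ with $v\ne w$, since it would then contain $\langle(w,0),v\rangle\in J_T$. So $Z=\{d_w\mid w\in Q\}$ for some $Q\subseteq T$. For distinct $w,v\in Q$, the position $\langle(w,0),v\rangle$ lies in $C\times D$ but not in $Z$, so it is not in $H$. Hence $Q$ is a clique.

Conversely, every clique $Q\subseteq T$ gives such a residue, with $C=Q\times\{0\}$ and $D=Q$. This proves (2). Taking $T=W$ reduces the complement of the clique problem to the problem in (c).

To prove (a) and (b), we show that $\sigma_\varepsilon(I)\le N-k$ if and only if some $T$ with $|T|\ge k$ contains no clique with $\varepsilon+1$ vertices. The "if" direction follows from (2).

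For the other direction, Observation 1(e) gives an $\varepsilon$-sufficient $J\subseteq\mathcal E(I)$ omitting at least $k$ essential entries. Let $\langle(w,0),v\rangle\in H$ with $v\ne w$. By Lemma 3, the set $\{\langle(w,r),v\rangle\mid0\le r\le\varepsilon\}$ is a residue with $\varepsilon+1$ entries. Its only essential entry is $\langle(w,0),v\rangle$, which must therefore lie in $J$.

So the omitted entries are those of some $P_0\subseteq P$ and the entries $d_w$ for $w$ in some $T_0\subseteq W$, where $|P_0|+|T_0|\ge k$.

Let $Q\subseteq T_0$ be a clique, possibly empty, and put $S=P_0\cup\{d_w\mid w\in Q\}$. The entries of $P$ lie in distinct rows outside $U$ and in distinct columns outside $V$. Since $Q$ is a clique, the smallest rectangle containing $S$ contains no further essential entries. It is therefore disjoint from $J$, and Lemma 1 gives $|Q|+|P_0|\le\varepsilon$.

Add $\min(|P_0|,|W-T_0|)$ further vertices to $T_0$. The resulting set has at least $k$ vertices and no clique with more than $\varepsilon$ vertices. ∎

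## 5. Conclusions

The theorem on the essential part of a Boolean matrix extends to every tolerance. The $\varepsilon$-essential parts are the minimal transversals of a family of sets whose size is bounded in terms of $\varepsilon$ alone. Each part retains all but at most $\varepsilon$ essential entries in every row and column. For $1\le\varepsilon\le N/10$, allowing an error of $\varepsilon$ reduces the number of entries to be covered by a factor of at most $1+O(\varepsilon/\sqrt N)$, and this order is attained.

Two quantitative questions remain. For fixed $\varepsilon$, consider the best asymptotic constant $\kappa_\varepsilon$ in $N-\sigma_\varepsilon(I)\le(\kappa_\varepsilon+o(1))\,\varepsilon\sqrt N$. Theorems 3 and 4 give $\kappa_1=\sqrt2$ and $\sqrt2\le\kappa_\varepsilon\le\sqrt e$. We have not determined $\kappa_\varepsilon$ for $\varepsilon\ge2$. Likewise, Theorem 1 gives the first two terms of the maximum size of a critical set, but not its exact value. It would also be interesting to know whether stability persists for ordinal and multi-way data.
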